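# Deciding Rational-Exponential Closed Forms for Loops with Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loop acceleration starts from a closed form for the state after $n$ iterations. Such closed forms are known for several syntactic classes of loops. For other loops one can search for them, but an unsuccessful search proves nothing. We present a calculus for proving that no closed form exists, and we show that it is complete in the following setting. The update and an expression over the program variables are rational functions with algebraic coefficients, in any number of variables. A closed form for the expression is a rational function of the initial values, of $n$, and of finitely many exponentials $\lambda^n$ with constant bases. So the existence of such a closed form is decidable, and one can be computed whenever it exists. The same algorithm decides whether a birational self-map of projective space over $\overline{\mathbb Q}$ has bounded degree growth, in every dimension. We obtain no bound on its running time.

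## 1 Introduction

Loop acceleration replaces a loop by a formula that describes $n$ iterations at once. Frohn and Fuhs [10] showed how to build such formulas modularly, treating one part of the guard at a time. Their acceleration calculus starts from a closed form for the iterated update, whose existence they assume. This assumption holds for linear updates and for solvable polynomial updates [18]. For other loops, one can enumerate candidates.

However, it is unclear when such a search may stop. This is especially so for division, which the sample grammar for closed forms in [10] allows. Consider the following integer loop, where $c$ is a positive integer constant:

$$
\textbf{while } \frac{x_2}{x_3}<1000 \textbf{ do } \begin{pmatrix}x_1\\x_2\\x_3\end{pmatrix}\leftarrow\begin{pmatrix}x_1+1\\(2x_1+c)\,x_2\\2x_1x_3\end{pmatrix} \tag{$\mathcal T_c$}
$$

If $c=2\gamma$ is even, then the value of $x_2/x_3$ after $n$ iterations is

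$$
\frac{x_2}{x_3}\cdot\prod_{j=0}^{\gamma-1}\frac{x_1+n+j}{x_1+j}.
$$

Its degree in the initial values is $\min(n,\gamma)+1$. If $c$ is odd, then the degree is $n+1$. So the degree can grow for arbitrarily long before it stabilizes, even if the degree of the update and the number of variables are fixed.

In this paper, we show that the existence of closed forms is nevertheless decidable. We consider rational updates with algebraic coefficients, and closed forms that are built from the initial values, $n$, and exponentials with constant bases by addition, multiplication, and division. Such a closed form exists iff the degrees stay bounded. Hence we also obtain an algorithm that recognizes birational maps of bounded degree growth over $\overline{\mathbb Q}$, the *algebraic elements* of the Cremona groups. To our knowledge, no such algorithm was known in arbitrary dimension.

Our approach follows hypersurfaces under the update. A hypersurface may be contracted and reappear much later, as $x_1=-\gamma$ does for $\mathcal T_{2\gamma}$. We show how to refute closed forms both when all such events are confined to finitely many steps and when they are not. In the first case, we compute finitely many candidates for the closed form from its asymptotics. In the second case, we use the $abc$ theorem for function fields to obtain either a contradiction or a problem of smaller dimension.

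Section 2 fixes the setting and states the main theorem. Section 3 describes the loops that have closed forms. Section 4 introduces our calculus with two simple techniques, and Sections 5 and 6 add the two main ones. We prove completeness in Section 7, discuss related work in Section 8, and conclude in Section 9.

## 2 Preliminaries

### 2.1 Loops and Closed Forms

Let $k=\overline{\mathbb Q}$ and $\vec x=(x_1,\dots,x_d)$. We consider an update $\vec x\leftarrow\vec a$ with $\vec a\in k(\vec x)^d$ and an expression $e\in k(\vec x)$, such as a variable or a term from the guard. We assume that $e(\vec a^n(\vec x))$ is *defined* for all $n\in\mathbb N$. This means that for each $n$, some initial state allows $n$ updates and then an evaluation of $e$ without division by zero. The *degree* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

**Definition 1 (Closed Form).** A *poly-exponential expression* is a finite sum $\sum_\lambda p_\lambda(\vec x,n)\,\lambda^n$ with $\lambda\in\mathbb C^*$ and $p_\lambda\in\mathbb C[\vec x,n]$. A *(rational-exponential) closed form* for $e$ is a quotient $P/Q$ of poly-exponential expressions such that, for all sufficiently large $n$, we have $Q(\vec x,n)\neq0$ and

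$$e(\vec a^n(\vec x))=P(\vec x,n)/Q(\vec x,n)\qquad\text{in }\mathbb C(\vec x).$$

So a closed form gives the value of $e$ whenever no denominator vanishes. Expressions like $x_1^n$, $x_1^{2^n}$, or $n!$ are not closed forms in this sense.

**Theorem 1 (Deciding Closed Forms).** *Given $\vec a\in k(\vec x)^d$ and $e\in k(\vec x)$ such that all $e(\vec a^n(\vec x))$ are defined, it is decidable whether $e$ has a closed form. This is the case iff the degrees of the functions $e(\vec a^n(\vec x))$ are bounded. If so, one can compute a closed form over $k$ that is valid for all $n\ge d$.*

We prove Theorem 1 in Section 7. Applying it to $e=x_1,\dots,x_d$ yields the following.

**Corollary 1 (Deciding Bounded Degree Growth).** *Given $d$ and a birational self-map $f$ of $\mathbb P^d$ over $\overline{\mathbb Q}$, it is decidable whether $(\deg f^n)_{n\in\mathbb N}$ is bounded.*

### 2.2 Systems

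**Definition 2 (System).** A *system* $(K,\sigma)$ consists of a field $K$ between $k$ and a field of rational functions over $k$ in finitely many variables, and a $k$-automorphism $\sigma$ of $K$. A *subsystem* is given by a subfield $L\supseteq k$ with $\sigma L=L$.

An element $s\in K$ is *C-finite* if $p(\sigma)s=0$ for some non-zero $p\in k[Z]$. The system is *linearizable* if every element of $K$ is a quotient of C-finite elements.

If $\sigma s=\lambda s$ with $s\ne0$ and $\lambda\in k$, then $s$ is an *eigenfunction* with *eigenvalue* $\lambda$. The system is *torsion-free* if the group of its eigenvalues is torsion-free.

Every such field $K$ is finitely generated, and we write $\delta$ for its transcendence degree over $k$. A system is represented by generators and their images. The C-finite elements form a ring. Thus, a system is linearizable iff $K$ is generated by a finite-dimensional $\sigma$-stable $k$-subspace, which is semi-decidable.

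### 2.3 Divisors

A *valuation* is a map $v:K^*\to\mathbb Z$ with $v(k^*)=0$, $v(gh)=v(g)+v(h)$, and $v(g+h)\ge\min(v(g),v(h))$, where $v(0)=\infty$. We allow $v=0$. Its *translates* are $v_n:=v\circ\sigma^n$ for $n\in\mathbb Z$, and they form its *orbit*. It is *fixed* if $v_1=v$ and *periodic* if $v_n=v$ for some $n>0$.

A *model* is a smooth projective variety with function field $K$. A *divisor* is the valuation given by the order of vanishing along an irreducible hypersurface of some model. Any two models share all but finitely many of their divisors.

**Definition 3 (Frame).** A *frame* $\mathcal P$ is a set of divisors that differs from the set of divisors of a model in finitely many elements. A divisor $v$ is a *transition* if exactly one of $v$ and $v_1$ lies in $\mathcal P$. The orbit of $v$ meets $\mathcal P$ in a *half-line* if $\{n\mid v_n\in\mathcal P\}$ has the form $\{n\mid n\ge n_0\}$ or $\{n\mid n\le n_0\}$.

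A frame has finitely many transitions. For $g\in K^*$, the formal sum $\operatorname{div}_{\mathcal P}(g):=\sum_{v\in\mathcal P}v(g)\,v$ is finite. If it is zero, then $g$ is a *unit* of $\mathcal P$.

We freely use the standard algorithms of elimination theory. In particular, models, divisors, and frames can be enumerated. One can compute $v(g)$, $v_n$, $\operatorname{div}_{\mathcal P}(g)$, and the transitions of a frame. Equality of divisors and membership in a frame or a subfield are decidable.

**Lemma 1 (Principal Divisors).** *Let $\mathcal P$ be a frame. The group of finite formal sums over $\mathcal P$ modulo $\operatorname{div}_{\mathcal P}(K^*)$ is finitely generated. One can decide whether a formal sum equals $\operatorname{div}_{\mathcal P}(u)$ for some $u$, find such a $u$, and compute finitely many generators for the units of $\mathcal P$ modulo $k^*$.*

*Proof.* Choose a model $X$ whose divisors are those in $\mathcal P$ and finitely many others $Y_1,\dots,Y_l$. The first group is $\operatorname{Pic}(X)/\langle Y_1,\dots,Y_l\rangle$, and the units modulo $k^*$ correspond to the relations between the $Y_i$ in $\operatorname{Pic}(X)$. As $X$ is unirational, it is simply connected [19]. So $\operatorname{Pic}(X)$ is finitely generated, and numerical and linear equivalence coincide.

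Let $Z_1,\dots,Z_j$ be formal sums on $X$, among them an ample one $H$. By the Hodge index theorem, a combination $Z$ of them is numerically trivial iff $Z\cdot Z_i\cdot H^{\delta-2}=0$ for all $i$. (For $\delta=1$, the condition is $\deg Z=0$.) Hence all relations can be computed by integer linear algebra. The corresponding functions are found by enumeration. ∎

## 3 Linearizable Systems

### 3.1 From Loops to Systems

We use the following form of Weil's regularization theorem [21]; see also [8]. If the iterates of a birational self-map $f$ of a projective variety over $k$ have bounded degrees, then there is a model $X$ on which $f$ is an automorphism and some positive power of $f$ lies in $\operatorname{Aut}^0(X)$.

**Lemma 2 (Bounded Degrees).** *Let $K=k(g_1,\dots,g_l)\subseteq k(\vec x)$ and let $\sigma$ be a $k$-endomorphism of $K$. The degrees of the $\sigma^ng_i$ with $n\in\mathbb N$ are bounded iff $\sigma$ is bijective and $(K,\sigma)$ is linearizable. In particular, subsystems of linearizable systems are linearizable.*

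*Proof.* If $g=s'/s$ with C-finite $s$ and $s'$, then all $\sigma^ns$ and $\sigma^ns'$ lie in one finite-dimensional space. So the degrees of the $\sigma^ng$ are bounded.

Conversely, let $f$ be the dominant rational map that corresponds to $\sigma$. The graph of $f^n$ is parametrized by $(g_1,\dots,g_l,\sigma^ng_1,\dots,\sigma^ng_l)$, so its degree is bounded. Hence $[K:\sigma K]^n$ is bounded, and $\sigma$ is bijective. Let $X$ be a model with $f\in\operatorname{Aut}(X)$ and $f^m\in\operatorname{Aut}^0(X)$. Since $\operatorname{Pic}(X)$ is discrete, $f^m$ acts trivially on it. So for a very ample line bundle $A$, the very ample bundle $\bigotimes_{0\le i<m}(f^i)^*A$ is preserved by $f$, and $f$ acts linearly on its sections. Let $s_0$ be an eigenvector. The quotients $s/s_0$ form a finite-dimensional $\sigma$-stable space that generates $K$. ∎

**Lemma 3 (The System of an Expression).** *Let $e_n:=e(\vec a^n(\vec x))$ and $K:=k(e_d,e_{d+1},\dots)$. Then $e_n\mapsto e_{n+1}$ defines an endomorphism $\sigma$ of $K$, and $K$ and $\sigma$ are computable. The following are equivalent:*

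1. *$e$ has a closed form.*
2. *The degrees of the $e_n$ are bounded.*
3. *$\sigma$ is bijective and $(K,\sigma)$ is linearizable.*

*In this case, a closed form over $k$ that is valid for all $n\ge d$ is computable.*

*Proof.* The Zariski closures $X_n$ of the images of $\vec a^n$ are irreducible and decreasing, and $X_{n+1}$ is the closure of $\vec a(X_n)$. So $X_n=X_d$ for $n\ge d$, and $\vec a$ induces a dominant self-map of $X_d$. This gives $\sigma$. As $K$ is finitely generated, there is a first $m\ge d$ with $e_{m+1}\in k(e_d,\dots,e_m)$, and then $K=k(e_d,\dots,e_m)$.

Clearly 1 implies 2, and 2 implies 3 by Lemma 2. If 3 holds, we find C-finite $s,s'$ with $e_d=s'/s$ by enumeration. Solving their recurrences and clearing denominators turns $e_n=\sigma^{n-d}s'/\sigma^{n-d}s$ into a closed form. ∎

### 3.2 Removing Roots of Unity

Replacing $\sigma$ by $\sigma^N$ with $N>0$ does not change the C-finite elements, and it replaces the eigenvalues by their $N$-th powers. To find a good $N$, we use a theorem of Hrushovski; see [20]. Let $f$ be a dominant rational self-map of a geometrically irreducible variety over $\mathbb F_q$, and let $U$ be a dense open subset of its domain. The theorem states that $f(z)=\operatorname{Frob}_q^j(z)$ for some $z\in U(\overline{\mathbb F}_q)$ and $j>0$. If $f$ and $U$ are defined over $\mathbb F_q$, then $z$ is periodic and its orbit stays in $U$.

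**Lemma 4 (Torsion).** *For every system, one can compute an $N>0$ such that $(K,\sigma^N)$ is torsion-free.*

*Proof.* Represent $\sigma$ by a birational self-map $f$ of a geometrically irreducible hypersurface, both defined over a number field. Modulo all but finitely many primes $\mathfrak p$, the equation of the hypersurface stays geometrically irreducible, and $f$ and $f^{-1}$ reduce to mutually inverse birational maps. We search for such a $\mathfrak p$. Then we search for a smooth periodic point $z$ of the reduction $\bar f$ such that $\bar f$ is a local isomorphism along its orbit. As matrices over finite fields that are invertible have finite order, we find an $N_{\mathfrak p}>0$ such that $\bar f^{N_{\mathfrak p}}$ fixes $z$ and its tangent space pointwise.

Extend $\mathfrak p$ to $k$. The order of vanishing along the reduction of the hypersurface is preserved by $\sigma$ and takes the same values on $K^*$ as on $k^*$. So if $\sigma s=\lambda s$ with $s\neq0$, then $\lambda$ is a $\mathfrak p$-unit, and we can scale $s$ so that it has a non-zero reduction $\bar s$. The initial form of $\bar s$ at $z$ is fixed by $\bar f^{N_{\mathfrak p}}$. Hence $\lambda^{N_{\mathfrak p}}\equiv1\pmod{\mathfrak p}$.

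If $\lambda$ is a root of unity, then the order of $\lambda^{N_{\mathfrak p}}$ is therefore a power of the residue characteristic. Take two primes $\mathfrak p,\mathfrak p'$ of different residue characteristics and let $N:=N_{\mathfrak p}N_{\mathfrak p'}$. Then $\lambda^N=1$ for all eigenvalues $\lambda$ that are roots of unity. ∎

### 3.3 Normal Forms

**Lemma 5 (Normal Form).** *Let $(K,\sigma)$ be torsion-free and linearizable, with fixed field $K_0$. Then $K$ is the field of fractions of a ring*

$$R=K_0[\tau_1^{\pm1},\dots,\tau_r^{\pm1}]\qquad\text{or}\qquad R=K_0[t_0,\tau_1^{\pm1},\dots,\tau_r^{\pm1}].$$

*Here the $\tau_i$ and $t_0$ are algebraically independent over $K_0$, we have $\sigma t_0=t_0+1$, and $\sigma\tau_i=\lambda_i\tau_i$ with multiplicatively independent $\lambda_i\in k^*$. All elements of $R$ are C-finite, and $R$ can be chosen to contain any given C-finite element.*

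*Proof.* Let $V$ be a finite-dimensional $\sigma$-stable space that generates $K$ and contains the given element. The eigenvalues on $V$ generate a free abelian group. Choose a basis $\lambda_1,\dots,\lambda_r$ and corresponding eigenfunctions $\tau_i$. If $\sigma$ is not diagonalizable on $V$, then there are $s\ne0$ and $s'$ with $\sigma s=\lambda s$ and $\sigma s'=\lambda(s'+s)$, and we let $t_0:=s'/s$.

Dividing a generalized eigenvector in $V$ by a suitable monomial $\tau^\alpha$ gives an element that is annihilated by a power of $\sigma-1$. In the diagonalizable case it lies in $K_0$. Otherwise it lies in $K_0[t_0]$, as $\sigma-1$ is surjective on $K_0[t_0]$ and has the kernel $K_0$ on $K$. So $V\subseteq R$.

The element $t_0$ is transcendental over $K_0$, as its orbit is infinite. The spaces $K_0[t_0]\tau^\alpha$ belong to different generalized eigenvalues $\lambda^\alpha$, so their sum is direct. This proves algebraic independence. ∎

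We call the divisors given by the irreducible elements of the factorial ring $R$ *horizontal*, and we write $\mathcal H$ for their set. It is closed under translates.

**Lemma 6 (Orbits of Divisors).** *Let $(K,\sigma)$ be torsion-free and linearizable, and let $\mathcal P$ be a frame.*

1. *Every periodic valuation is fixed.*
2. *Every orbit in $\mathcal H$ is infinite.*
3. *$\mathcal H\setminus\mathcal P$ is finite, and every orbit with infinitely many elements in $\mathcal P$ lies in $\mathcal H$.*

*Proof.* For 1, let $v_m=v$, let $0\ne s\in R$, and let $V$ be the span of the orbit of $s$. The subspaces $\{g\in V\mid v(g)\ge j\}$ are stable under $\sigma^m$. Distinct eigenvalues have distinct $m$-th powers, so $\sigma|_V$ is a polynomial in $\sigma^m|_V$. Hence these subspaces are $\sigma$-stable, and $v(\sigma s)=v(s)$.

For 2, assume that the divisor of an irreducible $s\in R$ is periodic. By 1, $\sigma s/s$ is invertible in $R$. As $s$ and $\sigma s$ contain the same monomials $\tau^\alpha$, it lies in $K_0$. Comparing coefficients shows that $s=p(t_0)\tau^\alpha$ with $p(t_0+1)=p(t_0)$. So $s$ is invertible in $R$, a contradiction.

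For 3, choose a finitely generated $k$-algebra $B_0$ with field of fractions $K_0$. Replacing $K_0$ by $B_0$ in the definition of $R$ gives an affine variety with function field $K$. It has a dense open subset in common with any model, and its hypersurfaces that dominate $\operatorname{Spec}B_0$ correspond to $\mathcal H$. So up to finitely many exceptions, $\mathcal H$ is the set of divisors in $\mathcal P$ that vanish on $K_0^*$. For $g\in K_0^*$, the value $v(g)$ is constant along each orbit. It must be $0$ if the orbit has infinitely many elements in $\mathcal P$. Hence such an orbit meets $\mathcal H$. ∎

## 4 A Calculus for Refuting Closed Forms

Since linearizability is semi-decidable, it remains to semi-decide its negation. By Lemma 4, it suffices to do so for torsion-free systems.

**Definition 4 (Refutation Calculus).** A *refutation technique* is a semi-decidable property of torsion-free systems that no linearizable torsion-free system has. Given finitely many such techniques, a torsion-free system is *refutable* if one of them applies to one of its subsystems.

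**Theorem 2 (Soundness).** *Refutability is semi-decidable, and refutable systems are not linearizable.*

*Proof.* The subsystems can be enumerated. They inherit torsion-freeness, and by Lemma 2 they inherit linearizability. ∎

We use four techniques. The first is immediate from Lemma 6(1).

**Theorem 3 (Refutation via Periodicity).** *Having a periodic divisor that is not fixed is a refutation technique.*

By Lemma 6(3), half-lines also exclude linearizability. But following an orbit for finitely many steps does not tell us whether it returns to the frame. The next technique uses C-finite functions to answer this question.

**Theorem 4 (Refutation via Half-Lines).** *The following property is a refutation technique. There are a frame $\mathcal P$, a divisor $v$ whose orbit meets $\mathcal P$ in a half-line, a finite-dimensional $\sigma$-stable space $V\subseteq K$, and a $j\in\mathbb Z$ such that*

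$$W(v):=\{s\in V\mid v(s)\ge j\}$$

*is not $\sigma$-stable.*

*Proof.* By Lemma 6(3), no linearizable system has this property. Assume that $W(v)$ is not $\sigma$-stable. We show how to find all $n$ for which $v_n$ is a transition. This determines $\{n\mid v_n\in\mathcal P\}$.

Let $v'$ be one of the finitely many transitions. If $v'=v_n$, then $W(v')=\sigma^{-n}W(v)$. Let $w$ and $w'$ be Plücker vectors of these two spaces and let $A$ be the corresponding exterior power of $\sigma^{-1}|_V$. Then $A^nw$ is proportional to $w'$, and $w$ is not an eigenvector. Decompose $w=\sum_\lambda w_\lambda$ into generalized eigenvectors and let $w_{\lambda,i}:=(A/\lambda-1)^iw_\lambda$. The non-zero $w_{\lambda,i}$ are linearly independent, and

$$A^nw=\sum_{\lambda,i}\lambda^n\binom ni w_{\lambda,i}.$$

If some $w_{\lambda,1}$ is non-zero, then $n$ is a quotient of two coordinates of $w'$. Otherwise, such a quotient equals $(\lambda/\mu)^n$ with $\lambda\ne\mu$. By torsion-freeness, $\lambda/\mu$ is not a root of unity, so Weil heights give a computable bound on $|n|$. In both cases, finitely many equations $v_n=v'$ remain to be tested. ∎

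**Example 1.** The system of $x_2/x_3$ in $\mathcal T_c$ is isomorphic to $k(x,y)$ with $\sigma x=x+1$ and $\sigma y=y(x+\gamma)/x$, where $\gamma=c/2$. Let $\mathcal P$ consist of the divisors of $\mathbb P^1\times\mathbb P^1$ and let $v$ be the divisor $x=-\gamma$. If $c$ is even, then $v_n\notin\mathcal P$ exactly for $1\le n\le\gamma$. If $c$ is odd, then $v_n\notin\mathcal P$ exactly for $n\ge1$, and Theorem 4 applies with $V=k+kx$ and $j=1$.

## 5 Refutation via Limits

We now treat systems that have an *invariant* frame, i.e., a frame without transitions. The idea is to compute finitely many candidates for the asymptotic behavior of a closed form without knowing whether it exists.

### 5.1 Computing Limits

Let $t$ be a new indeterminate with $\sigma t=t+1$, and let $\theta:=t\cdot(\sigma-1)$ on $K(t)$.

Assume that $(K,\sigma)$ is torsion-free and linearizable. A normal form gives $K(t)=K_1(t,\tau_1,\dots,\tau_r)$, where the field $K_1=K_0$ or $K_1=K_0(t_0-t)$ is fixed by $\sigma$. Choose a translation-invariant total order on $\mathbb Z^r$, and compare monomials $\tau^\alpha t^j$ first by $\alpha$ and then by $j$. Every non-zero element of $K(t)$ has a leading term $c\,\tau^\alpha t^j$ with $c\in K_1^*$, the quotient of the leading terms of its numerator and denominator.

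Let $\mathfrak m$ consist of $0$ and the elements whose leading monomial is less than $1$. It is an ideal of the ring $\mathcal O:=K_1+\mathfrak m$. If $\rho-c\in\mathfrak m$ with $c\in K_1$, then we write $\rho\to c$. We call $c$ a *limit* of $\rho$ if this holds for some normal form and some order.

If $w$ has the leading term $c\,\tau^\alpha t^j$, then $\theta w$ has the leading term

$$(\lambda^\alpha-1)\,c\,\tau^\alpha t^{j+1}\quad\text{if }\alpha\ne0,\qquad\qquad j\,c\,t^j\quad\text{if }\alpha=0\text{ and }j\neq0.$$

Consequently,

$$\theta\mathcal O\subseteq\mathfrak m,\qquad\text{and}\qquad \theta w\ne0\ \text{ and }\ w/\theta w\in\mathcal O\quad\text{for all } 0\ne w\in\mathfrak m. \tag{1}$$

**Lemma 7 (Computing Limits).** *Given a system, a subfield $F\supseteq k$ of fixed elements, and $\rho\in K(t)$, one can compute a non-zero $p\in F[Z]$ with the following property. If the system is torsion-free and linearizable, then every limit of $\rho$ that lies in $F$ is a root of $p$.*

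*Proof.* Let $l$ be the transcendence degree of $K$ over $F$ and let $z_i:=\theta^i\rho$. Consider the linear equation

$$dz_0+b_1\,dz_1+\dots+b_l\,dz_l=0 \tag{2}$$

between differentials over $F(t)$, with unknowns $b_i\in K(t)$. If it has no solution, we return $p=1$. Otherwise, let $b_1,\dots,b_l\in K(t)[\vec y]$ be its general solution, where the new indeterminates $\vec y$ are the free parameters. Let

$$B:=F[1/t,z_0,\dots,z_l,b_1,\dots,b_l],\qquad I:=(1/t,z_1,\dots,z_l)\subseteq B.$$

We search for a non-zero $p\in F[Z]$ with $p(z_0)\in I$ and return it.

*The search terminates.* Otherwise, there is a prime ideal $\mathfrak q\supseteq I$ of $B$ such that $z_0$ is transcendental over $F$ modulo $\mathfrak q$. Choose a discrete valuation ring that dominates $B_{\mathfrak q}$ and complete it. This gives an $F$-embedding $B\subseteq\kappa[[\pi]]$ that maps $I$ into $(\pi)$, where the constant term of $z_0$ is transcendental over $F$. We may assume that $\kappa$ is algebraically closed. After a change of $\pi$, the element $1/t$ is a power of $\pi$.

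Let $\partial$ be an $F$-derivation of $\kappa$ that maps the constant term of $z_0$ to $1$, and extend it coefficientwise to $\kappa((\pi))$. Then $\partial$ vanishes on $F(t)$. In characteristic $0$, the relation (2) already holds between the differentials of the field of fractions of $B$. Hence $\partial z_0+\sum_ib_i\,\partial z_i=0$. Modulo $\pi$, this reads $1=0$, a contradiction.

*The result is correct.* Assume $\rho\to c\in F$. Take the partial derivatives with respect to a transcendence basis of $K_1$ over $F$, keeping $t$ and the $\tau_i$ constant, together with the $\tau_i\,\partial/\partial\tau_i$. They form a basis $\partial_1,\dots,\partial_l$ of the $F(t)$-derivations of $K(t)$. They commute with $\theta$ and preserve $\mathfrak m$. So $\partial_j\rho=\partial_j(\rho-c)\in\mathfrak m$.

For $j=0,\dots,l$, we construct an operator $L_j\in1+\mathcal O\theta+\dots+\mathcal O\theta^j$ that annihilates $\partial_1\rho,\dots,\partial_j\rho$. Let $L_0:=1$. Given $L_j$, let $w:=L_j(\partial_{j+1}\rho)\in\mathfrak m$. If $w=0$, let $L_{j+1}:=L_j$. Otherwise, let

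$$L_{j+1}:=\Bigl(1-\frac{w}{\theta w}\,\theta\Bigr)L_j.$$

This operator has the required shape due to (1) and $\theta(gh)=\sigma(g)\,\theta h+\theta(g)\,h$.

As $\theta^i\partial_j\rho=\partial_jz_i$, the coefficients of $L_l$ are a solution of (2) in $\mathcal O$. Substituting the corresponding values for $\vec y$ maps $B$ into $\mathcal O$ and, by (1), $I$ into $\mathfrak m$. So $p(\rho)\in\mathfrak m$, which means $p(c)=0$. ∎

**Example 2.** Let $\sigma x_1=2x_1$, $\sigma x_2=3x_2$, $y=x_1+x_2$, and $\rho=\sigma y/y$. Then $(z_0-2)(z_0-3)=-z_0z_1/t\in I$. So $2$ and $3$ are the only possible constant limits of $\rho$.

**Lemma 8 (Computing Recurrences).** *Given a system and $y\in K$, one can compute a non-zero $p\in k[Z]$ with the following property. If the system is torsion-free and linearizable and $y$ is C-finite, then $p(\sigma)y=0$.*

*Proof.* For $y\ne0$, let $E(y)$ be the set of non-zero roots of the polynomial that Lemma 7 yields for $F=k$ and $\rho=\sigma y/y$. For each $\mu\in E(y)$, apply Lemma 7 to $t\cdot(\sigma y/(\mu y)-1)$. Let $j\in\mathbb N$ bound all natural roots of the resulting polynomials, and let

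$$q_y:=\prod_{\mu\in E(y)}(Z-\mu)^{j+1}.$$

Under the hypotheses, we have $y=\sum_{\alpha\in S}p_\alpha(t)\tau^\alpha$ with a finite set $S$ and non-zero $p_\alpha\in K_1[t]$. Every vertex $\alpha$ of the convex hull of $S$ is the largest element of $S$ for some order. For this order,

$$\frac{\sigma y}{y}\to\lambda^\alpha\qquad\text{and}\qquad t\Bigl(\frac{\sigma y}{\lambda^\alpha y}-1\Bigr)\to\deg p_\alpha.$$

So $\lambda^\alpha\in E(y)$ and $\deg p_\alpha\le j$. Hence the set of exponents of $q_y(\sigma)y$ is a proper subset of $S$. Repeating this step at most $|S|$ times yields $0$, and we can take the product of the polynomials that were used. It remains to compute a bound on $|S|$.

Each $\alpha\in S$ is a rational convex combination of vertices. So for some $m>0$, the $m$-th power of $\lambda^\alpha$ is a product of $m$ elements of $E(y)$. Thus, the Weil height of $\lambda^\alpha$ is at most the largest height in $E(y)$. Let $k_0$ be a number field that contains $E(y)$ and over which the system is defined. Then $\operatorname{Gal}(k/k_0)$ preserves the group of eigenvalues and fixes $(\lambda^\alpha)^m$. By torsion-freeness, it fixes $\lambda^\alpha$. So the pairwise distinct numbers $\lambda^\alpha$ have computably bounded degree and height, which bounds $|S|$. ∎

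### 5.2 Invariant Frames

To apply Lemma 8 to a quotient $s'/s$, we need its unknown denominator. An invariant frame almost determines $\sigma s/s$, and this suffices.

**Theorem 5 (Refutation via Limits).** *Given a torsion-free system and an invariant frame $\mathcal P$, linearizability is decidable. Hence having an invariant frame and not being linearizable is a refutation technique.*

*Proof.* For each element $g\neq0$ of a finite generating set of $K$, we proceed as follows.

1. By Lemma 1, find a $u\in K^*$ such that
$$v(u)=\max(0,-v(\sigma g))-\max(0,-v(g))\qquad\text{for all }v\in\mathcal P, \tag{3}$$
and compute generators of the units of $\mathcal P$. Reject if there is no such $u$, or if one of these generators is not an eigenfunction. Let $F$ be the field generated by the units with eigenvalue $1$.
2. Apply Lemma 7 to $\sigma u/u$ over $k$. For each root $\mu$, choose a unit $w_\mu$ with eigenvalue $\mu$, if there is one.
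3. Apply Lemma 7 to each $u/w_\mu$ over $F$. Each root $c\in F^*$ gives a *candidate* $u':=u/(c\,w_\mu)$.
4. For each candidate, adjoin an indeterminate $z$ with $\sigma z=u'z$. Apply Lemma 8 to $z$ and to $gz$ in the system $K(z)$, and test whether the two resulting recurrences hold.

We accept iff for each $g$, some candidate passes both tests. The field $F$ and the units $w_\mu$ are computable, as the lattice of multiplicative relations between given algebraic numbers is computable [17].

Assume that a candidate passes. Then $z$ and $gz$ are C-finite. The span of the orbit of $z$ lies in $Kz$ and contains an eigenfunction $g_0z$. So $1/g_0$ and $g/g_0$ are C-finite elements of $K$ with the quotient $g$. Hence every accepted system is linearizable.

Conversely, assume that the system is linearizable. As $\mathcal P$ is invariant, Lemma 6 implies that $\mathcal H\subseteq\mathcal P$ and that all other divisors in $\mathcal P$ are fixed. Every unit of $\mathcal P$ is thus invertible in $R$, and hence an eigenfunction. Write $g=s'/s$ with coprime $s,s'\in R$. Then $u_0:=\sigma s/s$ satisfies (3). For horizontal $v$, this follows from coprimality, and for fixed $v$, both sides are zero. So Step 1 finds some $u=wu_0$, where $w$ is a unit.

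Fix an order and let $\tau^\alpha t^j$ be the leading monomial of $s$. Then $u_0\to\lambda^\alpha$ and $\sigma u_0/u_0\to1$. So $\sigma u/u\to\mu$, where $\mu$ is the eigenvalue of $w$, and Step 2 finds some $w_\mu$. Then $w/w_\mu\in F$ and $u/w_\mu\to c:=\lambda^\alpha w/w_\mu\in F^*$. So one of the candidates is

$$u'=u_0/\lambda^\alpha=\sigma s_1/s_1,\qquad\text{where }s_1:=s/\tau^\alpha.$$

For this candidate, $K(z)$ results from $K$ by adjoining the fixed indeterminate $z/s_1$. So it is linearizable and has the same eigenvalues as $K$. As $s_1$ and $gs_1$ lie in $R$, both $z$ and $gz$ are C-finite. By Lemma 8, the candidate passes. ∎

## 6 Refutation via Heights

The remaining case is a half-line that no C-finite function detects. We will use it to construct functions that would have very few zeros and poles in any normal form, but large degrees. This contradicts the $abc$ theorem.

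Throughout this section, let $\delta\ge1$. We fix a transcendence basis $\xi_1,\dots,\xi_\delta$ of $K$ over $k$.

### 6.1 Small Valuations

We give the set of valuations the topology of pointwise convergence, where $\mathbb Z$ is discrete.

**Definition 5 (Small Valuations).** For an integer $b\ge1$, let $\mathcal V_b$ be the set of valuations $v$ with

$$v(\xi_i)\ge-b\qquad\text{and}\qquad v(\partial g/\partial\xi_i)\ge v(g)-b\qquad\text{for all }i\text{ and all }g\in K^*.$$

**Lemma 9 (Compactness).** *For each $g\in K^*$, one can compute a bound on $|v(g)|$ that holds for all $v\in\mathcal V_b$. Every non-zero $v\in\mathcal V_b$ is a positive multiple of a divisor. Hence $\mathcal V_b$ is compact and countable.*

*Proof.* A non-zero $p\in k[\vec\xi\,]$ of degree $m$ has a non-zero constant partial derivative of order $m$. So $|v(p)|\le mb$. The minimal polynomials of $g$ and $1/g$ over $k(\vec\xi\,)$ then bound $|v(g)|$. As all defining conditions of $\mathcal V_b$ are closed, it is compact.

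If $v\neq0$, then the completion of $K$ has the form $\kappa((\pi))$, where $\kappa\supseteq k$ is the residue field. The $\partial/\partial\xi_i$ extend to $\delta$ linearly independent continuous derivations. A continuous $k$-derivation is determined by its values on $\pi$ and on a transcendence basis of $\kappa$. So $\kappa$ has transcendence degree at least $\delta-1$. By Zariski's characterization of divisorial valuations, $v$ is a multiple of a divisor. As $k$ is countable, there are only countably many divisors. ∎

**Lemma 10 (Rare Visits).** *Let $u_1,\dots,u_l\in K^*$ and let $Y$ be the set of all $v\in\mathcal V_b$ with $v(u_i)\ne0$ for some $i$. Given $b,m\ge 1$, the following condition is semi-decidable:*

$$\bigl|\{j\in\{1,\dots,m\}\mid v_j\in Y\}\bigr|\le m/b\qquad\text{for every valuation }v. \tag{4}$$

*If $Y$ contains no periodic valuation, then (4) holds for all sufficiently large $m$.*

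*Proof.* Condition (4) says that for each $J\subseteq\{1,\dots,m\}$ with $|J|>m/b$, no valuation satisfies $v_j\in Y$ for all $j\in J$. Regard the values $v(g)$ as unknowns. By Lemma 9, each of them ranges over a computable finite set. The valuation axioms and the conditions $v_j\in Y$ form a computable list of constraints, each on finitely many unknowns. By compactness, this list is unsatisfiable iff a finite part of it is, which is semi-decidable.

Now enumerate $Y=\{y^{(1)},y^{(2)},\dots\}$. Translation is continuous and $y^{(i)}$ is not periodic. So $y^{(i)}$ has an open neighborhood $U_i$ such that $v\in U_i$ implies $v_j\notin U_i$ for $1\le j\le2^{i+1}b$. By compactness, finitely many sets $U_1,\dots,U_q$ cover $Y$. So the left-hand side of (4) is at most

$$\sum_{i=1}^q\Bigl(\frac m{2^{i+1}b}+1\Bigr)\le\frac m{2b}+q,$$

which is at most $m/b$ for $m\ge2bq$. ∎

### 6.2 Heights

Assume that the system is torsion-free and linearizable, and that $\sigma\ne\mathrm{id}$. Regard the $\tau_i$, and $t_0$ if present, as affine coordinates of a projective space over $K_0$. Let $\mathcal Q$ be the set of divisors given by its irreducible hypersurfaces, and let $\deg v$ be the degree of the hypersurface. Apart from $\mathcal H$, the set $\mathcal Q$ only contains the hyperplanes $\tau_i=0$ and the hyperplane at infinity, which are fixed. The *height*

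$$h(g):=\sum_{v\in\mathcal Q}\max(0,-v(g))\deg v$$

is the degree of $g$ in these coordinates. Since $\sigma$ is an affine change of coordinates, we have $\deg v_1=\deg v$ and $h(\sigma g)=h(g)$.

We do not know the normal form, but we can compute inequalities between heights that hold for every normal form. Constants have height $0$, we have $h(1/g)=h(g)$, and both $h(g+g')$ and $h(gg')$ are at most $h(g)+h(g')$. The height of a root of a monic polynomial is at most the sum of the heights of its coefficients. So if $g$ is algebraic over $k(g_1,\dots,g_l)$, then its minimal polynomial yields a constant $C$ with

$$h(g)\le C\cdot\bigl(h(g_1)+\dots+h(g_l)\bigr). \tag{5}$$

Let $D:=h(\xi_1)+\dots+h(\xi_\delta)$. As the coordinates have height $1$, (5) implies $D>0$.

**Lemma 11 (Divisors Outside a Frame).** *Given a system and a frame $\mathcal P$, one can compute a $C_0\ge1$ with the following property. If the system is torsion-free and linearizable with $\sigma\ne\mathrm{id}$, then*

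$$\sum_{v\in\mathcal Q\setminus\mathcal P}\beta(v)\deg v\le C_0D,$$

*where $\beta(v)$ is the least $b\ge1$ with $v\in\mathcal V_b$.*

*Proof.* Let $\omega:=d\xi_1\wedge\dots\wedge d\xi_\delta$. For a divisor $v$, let

$$\nu(v):=\sum_i\max(0,-v(\xi_i))\qquad\text{and}\qquad A(v):=\operatorname{ord}_v\omega+3\nu(v).$$

Choose a uniformizer $\pi$ of $v$ and elements $\eta_2,\dots,\eta_\delta$ with algebraically independent residues. The partial derivatives with respect to $\pi,\eta_2,\dots,\eta_\delta$ preserve the valuation ring. So the derivations $\pi\,\partial/\partial\pi$ and $\partial/\partial\eta_j$ never decrease $v$.

Applying these $\delta$ derivations to the $\xi_i$ gives a matrix whose determinant has the value $\operatorname{ord}_v\omega+1$ and whose minors all have values at least $-\nu(v)$. Hence $\operatorname{ord}_v\omega\ge-\nu(v)-1$. If $\nu(v)=0$, then $\omega$ is regular, so $\operatorname{ord}_v\omega\ge0$. In either case, $A(v)\ge\nu(v)\ge0$. By Cramer's rule, $\partial/\partial\xi_i$ decreases $v$ by at most $\operatorname{ord}_v\omega+1+\nu(v)$. So

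$$\beta(v)\le A(v)+1. \tag{6}$$

Up to a factor in $K^*$, the form $\omega$ is the product of the differentials of the affine coordinates and of a transcendence basis of $K_0$. The latter form has negative order at infinity and order $0$ at all other $v\in\mathcal Q$. As $\sum_{v\in\mathcal Q}v(g)\deg v=0$ for all $g\in K^*$, we get

$$\sum_{v\in\mathcal Q}A(v)\deg v\le3D. \tag{7}$$

Now compute an affine open subset of a model such that all its divisors lie in $\mathcal P$ and its coordinate ring $k[g_1,\dots,g_l]$ contains the $\xi_i$. Let $v\in\mathcal Q\setminus\mathcal P$ satisfy $v(g_j)\ge0$ for all $j$. Then the center of $v$ on this open set has codimension at least $2$. So the residues of the $\xi_i$ generate a field of transcendence degree at most $\delta-2$. Hence the $\delta-1$ vectors $(\partial\xi_i/\partial\eta_j)_i$ are linearly dependent modulo $\pi$, and $A(v)=\operatorname{ord}_v\omega\ge1$.

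Every other $v\in\mathcal Q\setminus\mathcal P$ is a pole of some $g_j$. By (7),

$$\sum_{v\in\mathcal Q\setminus\mathcal P}\deg v\le3D+h(g_1)+\dots+h(g_l).$$

Together with (5), (6), and (7), this yields $C_0$. ∎

### 6.3 The Technique

A sum of $M\ge2$ terms is a *minimal vanishing sum* if it is zero and no non-empty proper subsum is zero. We use the theorem of Brownawell and Masser [6] in the following form. Let $w_1+\dots+w_M$ be a minimal vanishing sum of univariate rational functions over an algebraically closed field of characteristic $0$. If all their zeros and poles lie in a finite set $S\subseteq\mathbb P^1$, then each $w_i/w_j$ has degree at most $M^2|S|$.

**Definition 6 (Height Certificate).** A *height certificate* consists of a transcendence basis $\vec\xi$, a frame $\mathcal P$, and the following data:

- functions $u_i=\sigma g_i/g_i$ with $g_1,\dots,g_l\in K^*$,
- a minimal vanishing sum of $M$ terms, each a constant multiple of a monomial in the $u_i$,
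- a quotient $w$ of two of these monomials such that $K$ is algebraic over $k(w,\sigma w,\sigma^2w,\dots)$,
- integers $b>6C_0C_1$ and $m>2C_0C_1|\mathcal N|$.

Here $C_0$ is the constant from Lemma 11, and $\mathcal N$ is the finite set of all $v\in\mathcal P$ with $v(u_i)\ne0$ for some $i$. Moreover, $C_1:=M^2C$, where $C\ge1$ is computed from (5) and $h(\sigma w)=h(w)$ so that $D\le C\,h(w)$ for every normal form. We require:

1. If $v\in\mathcal P$ and $v_1\notin\mathcal P$, then $v_1,\dots,v_m\notin\mathcal P$.
2. Every $v\in\mathcal N$ has $m$ distinct translates outside $\mathcal P$.
3. Condition (4) holds.

**Theorem 6 (Refutation via Heights).** *Having $\delta\ge1$ and a height certificate is a refutation technique.*

*Proof.* The first condition only concerns the finitely many transitions. The second is clearly semi-decidable, and so is the third by Lemma 10.

Assume that a torsion-free linearizable system has a height certificate. As $w$ is not constant, $\sigma\ne\mathrm{id}$. Let $S$ be the set of all $v\in\mathcal Q$ with $v(u_i)\ne0$ for some $i$, and let $\deg S:=\sum_{v\in S}\deg v$.

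Restrict the vanishing sum to a general line over the algebraic closure of $K_0$. It remains a minimal vanishing sum, $w$ keeps its degree, and there are at most $\deg S$ zeros and poles. By the theorem of Brownawell and Masser, $h(w)\le M^2\deg S$. So

$$D\le C_1\deg S. \tag{8}$$

Fixed valuations vanish on the $u_i$, so $S\subseteq\mathcal H$. We split $S$ into three parts.

*Divisors in $\mathcal P$.* These lie in $\mathcal N$. Each has $m$ translates of the same degree in $\mathcal H\setminus\mathcal P$. By Lemma 11, their total degree is at most $|\mathcal N|\,C_0D/m$.

*Divisors outside $\mathcal P$ and outside $\mathcal V_b$.* By Lemma 11, their total degree is at most $C_0D/b$.

*Divisors outside $\mathcal P$ and in $\mathcal V_b$.* By Lemma 6, the finite set $\mathcal H\setminus\mathcal P$ is a disjoint union of maximal segments $v_1,\dots,v_\ell$ of infinite orbits, where $v\in\mathcal P$. The first condition gives $\ell\ge m$. So a segment is covered by at most $2\ell/m$ windows of length $m$. By (4), it has at most $2\ell/b$ elements in $S\cap\mathcal V_b$. All its elements have the same degree. By Lemma 11, the total degree of this part is at most $2C_0D/b$.

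Altogether,

$$\deg S\le C_0D\Bigl(\frac{|\mathcal N|}m+\frac3b\Bigr)<\frac D{C_1},$$

which contradicts (8). ∎

## 7 Completeness of the Calculus

**Theorem 7 (Completeness).** *Every torsion-free system that is not linearizable is refutable with the techniques from Theorems 3 to 6.*

*Proof.* Among its subsystems that are not linearizable, let $(K,\sigma)$ have minimal transcendence degree $\delta$. Then $\delta\ge1$. We may assume that all its periodic divisors are fixed, as Theorem 3 applies otherwise.

A frame has finitely many transitions. So by changing finitely many elements, we obtain a frame $\mathcal P$ such that every orbit is contained in $\mathcal P$, is disjoint from $\mathcal P$, or meets $\mathcal P$ in a half-line. We only need the existence of $\mathcal P$, since the techniques enumerate all frames. If there is no half-line, then $\mathcal P$ is invariant and Theorem 5 applies.

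Otherwise, fix a half-line. It contains infinitely many divisors. By Lemma 1, there are $g_1,\dots,g_{\delta+1}\in K^*$ such that the $\operatorname{div}_{\mathcal P}(g_i)$ are linearly independent and supported on this half-line. The $\delta+1$ functions $u_i:=\sigma g_i/g_i$ are algebraically dependent over $k$. So there is a minimal vanishing sum of constant multiples of distinct monomials in the $u_i$. Let $w$ be the quotient of two of these monomials.

Then $w=\sigma g/g$, where $\operatorname{div}_{\mathcal P}(g)$ is non-zero and supported on the half-line. The values of $g$ along the half-line are eventually zero but not all zero, so two consecutive ones differ. Hence $v(w)\ne0$ for some divisor $v$ on the half-line. Let $L$ be the subsystem generated by all $\sigma^nw$ with $n\in\mathbb Z$.

*Case 1: $L$ has transcendence degree less than $\delta$.* By minimality, $L$ is linearizable. So $w$ is the quotient of two elements of a finite-dimensional $\sigma$-stable space $V$. If all spaces $\{s\in V\mid v(s)\ge j\}$ were $\sigma$-stable, then we would have $v_n(w)=v(w)\ne0$ for all $n\in\mathbb Z$. This is impossible, as infinitely many of these divisors lie in $\mathcal P$. Hence Theorem 4 applies.

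*Case 2: $L$ has transcendence degree $\delta$.* Then so does $k(w,\sigma w,\dots)$. We complete $\mathcal P$, the $u_i$, the vanishing sum, and $w$ to a height certificate. Choose $\vec\xi$ and any $b>6C_0C_1$.

The first condition of Definition 6 holds for all $m$ by the choice of $\mathcal P$. If the orbit of a divisor is contained in $\mathcal P$, then the divisor vanishes on all $g_i$ and $\sigma g_i$. So every element of $\mathcal N$ lies on a half-line, and the second condition holds for all $m$ as well.

The elements of the set $Y$ from Lemma 10 are multiples of divisors by Lemma 9. They are not fixed, as they do not vanish on all $u_i$. So they are not periodic, and (4) holds for all sufficiently large $m$. Hence Theorem 6 applies. ∎

*Proof of Theorem 1.* Compute $K$ and $\sigma$ as in Lemma 3. If $\sigma$ is not bijective, then there is no closed form. Otherwise, compute $N$ as in Lemma 4. Then search in parallel for a finite-dimensional $\sigma^N$-stable space that generates $K$ and for a refutation of $(K,\sigma^N)$. By Theorems 2 and 7, exactly one of these searches succeeds. The remaining claims follow from Lemma 3. ∎

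**Remark 1.** Theorem 1 needs the coefficients of the update to be given. Let $p\in\mathbb Z[c_1,\dots,c_l]$ and consider the update

$$x\leftarrow x+1,\qquad y_i\leftarrow y_i\cdot\frac{x+c_i}{x}\quad(1\le i\le l),\qquad z\leftarrow z+\frac{p(\vec c)}x$$

with parameters $\vec c\in k^l$. Its iterates have bounded degrees iff $\vec c\in\mathbb Z^l$ and $p(\vec c)=0$. So by the undecidability of Hilbert's tenth problem, one cannot decide whether a given family of rational updates has a member for which all variables have closed forms.

## 8 Related Work

Closed forms have been studied in program analysis and in symbolic summation, while degree growth has been studied in birational geometry. We discuss both lines of work, and then the origins of our tools.

### 8.1 Related Work on Closed Forms

Rodríguez-Carbonell and Kapur [18] introduced solvable updates, which always have poly-exponential closed forms. Frohn, Hark, and Giesl [11] search for polynomial changes of coordinates that make a loop triangular and weakly non-linear, which gives a semi-decision procedure. Amrollahi et al. [3] synthesize polynomial expressions with closed forms for loops that are not solvable. These approaches concern polynomial updates, and their failure does not show that no closed form exists.

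For polynomial $\vec a$ and $e$, bounded degrees imply a linear recurrence, so division is not needed in the closed form. Polynomial updates whose iterates have bounded degrees are the locally finite endomorphisms of Furter and Maubach [12], and they are a special case of our setting.

Gosper [13] and Abramov [1] find rational solutions of *linear* recurrences by computing the integer distances between their singularities. Theorem 4 is a version of this idea. For linear recurrences, the index is available as a coordinate in which these distances can be measured. A non-linear update need not provide such a coordinate, and Section 6 deals with this situation.

### 8.2 Related Work on Degree Growth

Diller and Favre [9] classified the degree growth of birational maps of surfaces. In arbitrary dimension, Cantat and Xie [8] showed that unbounded degree sequences cannot grow arbitrarily slowly. Xie [22] showed that dynamical degrees can be approximated to any precision, so exponential growth is semi-decidable. Neither result certifies that a slowly growing sequence is unbounded. Blanc [5] showed that the algebraic elements of the Cremona group do not form a closed set. The loop $\mathcal T_c$ and Remark 1 use the same kind of telescoping example as his work.

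Following contracted hypersurfaces is the idea of singularity confinement [14]. The description of this process by sets of divisors up to finite changes, including the alternative between invariant sets and half-lines, is due to Cantat and de Cornulier [7].

### 8.3 Origins of the Tools

Lemmas 2 and 5 are classical in substance. Lemma 4 follows Amerik's use of Hrushovski's theorem [2]. The computation in Theorem 4 is an instance of the orbit problem [15]. The finiteness argument in Lemma 7 is an algebraic relative of Sard's theorem for asymptotic critical values [16]. Lemma 10 resembles the results on return sets of density zero for Noetherian spaces [4].

## 9 Conclusion and Future Work

We presented a sound and complete calculus for refuting rational-exponential closed forms of rational updates with algebraic coefficients. It yields an algorithm that either computes such a closed form or proves that none exists. So for this class of closed forms, the starting assumption of the acceleration calculus in [10] can be checked automatically. The same algorithm decides bounded degree growth for birational self-maps of projective space over $\overline{\mathbb Q}$.

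The termination of our algorithm rests on a compactness argument. We have no complexity bound and no implementation, and $\mathcal T_c$ shows that the degree of a closed form can be exponential in the bit size of the loop. Explicit bounds are thus a natural next step. Another one is to allow bases that depend on the initial values, as in $x_1^n$. There, periodic divisors need not be fixed by any common power of the update, so our completeness proof does not carry over.
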